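# List-Decodable Neurons Suffice for Fine-Tuning Two-Layer ReLU Networks, at Any Rank and up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the neurons of a pre-trained two-layer ReLU network can move before fine-tuning becomes intractable, in the teacher–student model with Gaussian inputs. The answer depends on the *list size*: the largest number of pre-trained neurons within a given distance of one line.

If the list size is bounded slightly above distance $\rho$, then every shift that moves each neuron by at most $\rho$ can be learned in polynomial time. The shift may have any rank, and the output weights may have any signs. If the list size diverges slightly below $\rho$, then no polynomial correlational query algorithm exists. Assuming that noisy sparse parity is hard, neither does any polynomial-time algorithm that tolerates unbiased label noise.

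For $\delta$-separated neurons, the threshold is exactly the Johnson radius $\delta/\sqrt2$. Below $\delta/2$, one gradient of a surrogate objective recovers the shift from a number of samples linear in the dimension. For ReLU networks, these results answer the questions of Dayi and Chen (2024) on general algorithms and worst-case lower bounds for fine-tuning.

## 1 Introduction

When does knowing one network make a nearby network easy to learn? Two-layer ReLU networks with output weights of both signs are hard to learn from scratch, even on Gaussian inputs (Goel et al., 2020; Diakonikolas et al., 2020; Li et al., 2024). In fine-tuning, the target differs from a known network by a shift of the weights. This shift is expected to be small or, as in LoRA (Hu et al., 2022), of low rank.

Dayi and Chen (2024) formalized the problem through the target

$$
f^*(x)=\sum_{i=1}^k\lambda_i\,\sigma(\langle w_i+\Delta_i,x\rangle),\qquad x\sim\mathcal N(0,I_d),\tag{Teacher}
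$$

where only the shift $\Delta$ is unknown. They proved that online SGD finds the direction of a rank-one shift $\Delta\propto cu^\top$. Their result needs orthonormal or separated neurons, a vector $u$ orthogonal to all of them, and a vector $c$ of random signs. They conjectured that worst-case $c$ remains tractable. They also asked for general algorithms, ideally with sample size linear in $d$, and for worst-case lower bounds.

***Our aim is to locate the boundary between easy and hard fine-tuning for arbitrary shifts.*** We address two questions:

- *Q1: Which property of the pre-trained weights decides whether every shift of a given size can be learned efficiently?*
- *Q2: For separated neurons, where exactly is the threshold, and how much does low rank help?*

### 1.1 Contributions

Let $\rho$ bound the displacement of each neuron. Let $L_W(s)$ be the largest number of pre-trained neurons within distance $s$ of a line through the origin. Table 1 summarizes our results, with $\gamma>0$ an arbitrarily small constant.

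**Table 1.** Main results. CSQ stands for correlational statistical query.

| Pre-trained neurons | Shift | Results | Conclusion |
|---|---|---|---|
| $L_W((1+\gamma)\rho)=1$ | any rank | Theorem 3.1 | one gradient, samples linear in $d$ |
| $L_W((1+\gamma)\rho)=O(1)$ | any rank | Theorem 3.2 | polynomial time |
| $L_W((1-\gamma)\rho)\to\infty$ | any rank | Theorems 4.1, 4.2 | CSQ-hard and sparse-parity-hard |
| $\delta$-separated | any rank | Corollary 4.3 | threshold at $\rho=\delta/\sqrt2$ |
| $\delta$-separated | fixed rank $r\ge2$ | Theorems 3.2, 4.1 | polynomial if $\rho/\delta=O(1)$, CSQ-hard if $\rho/\delta\to\infty$ |

**i) A criterion for every pre-trained weight matrix:** Bounded list size characterizes tractability, up to a factor $1\pm\gamma$ in the radius. The width may exceed the dimension, and teacher neurons may coincide or nearly cancel.

**ii) A sharp threshold:** For separated neurons, every fixed ratio $\rho/\delta<1/\sqrt2$ is tractable, and the ratio $1/\sqrt2$ is hard. Bounded rank extends tractability to every constant ratio.

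**iii) One-step recovery:** At list size one, the shift itself can be estimated with sample size linear in $d$. This case contains both regimes of Dayi and Chen for ReLU, without their assumptions of rank one, orthogonality and randomness.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrices and tensors, and Gaussian $L^2$ for functions. We write $\|\cdot\|_4$ for the $L^4$ norm. For unit vectors, $\operatorname{dist}(u,v)=\sqrt{1-\langle u,v\rangle^2}$ is the distance from $u$ to the line $\mathbb Rv$. It equals $\|uu^\top-vv^\top\|/\sqrt2$, so it is a metric on the sphere with $u$ and $-u$ identified. All measures are finitely supported signed measures on this space, and $[u]$ is the unit mass at $u$.

### 1.2 Related Work

**Theory of fine-tuning:** The closest work is Dayi and Chen (2024), described above. Boursier and Flammarion (2026) learn one new neuron added to an orthonormal network with positive output weights. Earlier local guarantees need linearly independent neurons (Zhong et al., 2017), an identity base with positive output weights (Li and Yuan, 2017), or positive output weights and a very small initial loss (Zhou et al., 2021).

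**Learning from scratch:** Positive output weights admit polynomial-time algorithms (Diakonikolas et al., 2026; Zheng, 2026). So do boundedly many negative weights when labels are exact (arXiv:2612.46329). For arbitrary signs, moment methods have an exponent that grows with the width (Chen et al., 2023; Chen and Narayanan, 2024; Diakonikolas and Kane, 2024). In our bound, the list size replaces the width in the exponent.

Several techniques come from earlier work. Estimating a shift by the truncated SVD of one gradient at the pre-trained weights is the method of Zhang et al. (2025), who observe each neuron's output separately. Our subroutine for a constant number of neurons uses the subspace search of the moment methods above and a gap between scales, as in Moitra and Valiant (2010). The hard functions adapt the polygon of Diakonikolas et al. (2020) and the cube of Goel et al. (2020). Embedding sparse parity in Gaussian space goes back to Klivans and Kothari (2014). The main new step is a descent argument showing that some region from an explicit polynomial-size family always contains boundedly many significant unlearned neurons, and at least one.

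## 2 Problem Settings

### 2.1 Basic Assumptions

**Assumption 2.1 (Pre-trained model).** The activation is $\sigma(t)=\max\{t,0\}$. The known matrix $W$ has $k\ge2$ unit rows $w_i\in\mathbb R^d$. The known output weights satisfy $\|\lambda\|_1\le1$.

**Assumption 2.2 (Shift).** The unknown matrix $\Delta$ has rows of norm at most $\rho$, for a known radius $\rho\in(0,1]$. We write $v_i=w_i+\Delta_i$.

**Assumption 2.3 (Data).** Samples are i.i.d., with $x\sim\mathcal N(0,I_d)$, $\mathbb E[y\mid x]=f^*(x)$ and $\|y-f^*(x)\|_4\le1$. The noise may depend on $x$ and may be zero.

A learner *fine-tunes $W$ at radius $\rho$ to error* $\epsilon\in(0,1)$ if, for every admissible $\lambda$, $\Delta$ and noise, it returns $\hat f$ with $\|\hat f-f^*\|\le\epsilon$ with probability at least $2/3$. Running times count real-arithmetic operations and include the cost of evaluating $\hat f$. A CSQ learner with tolerance $\tau$ sees the data only through values $\mathbb E[y\phi(x)]\pm\tau$, for functions $\phi$ of its choice with $\|\phi\|\le1$.

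### 2.2 List Size and the Teacher Measure

The list size is

$$
L_W(s)=\max_{\|z\|=1}\big|\{i:\operatorname{dist}(w_i,z)\le s\}\big|.
$$

We call $W$ *$\delta$-separated* if $\|w_i\pm w_j\|\ge\delta$ for all $i\ne j$. This forces $\delta\le\sqrt2$. The following is the classical Johnson bound from coding theory.

**Lemma 2.4.** *If $W$ is $\delta$-separated and $s<\delta/\sqrt2$, then $L_W(s)\le\delta^2/(\delta^2-2s^2)$. In particular, $L_W(s)=1$ for $s<\delta/2$.*

*Proof.* Take $m$ rows within distance $s$ of $\mathbb Rz$. Flip their signs so that $\langle w_i,z\rangle\ge\sqrt{1-s^2}$. Their mean $\bar w$ satisfies $1-s^2\le\|\bar w\|^2\le1-(1-1/m)\delta^2/2$. Rearranging gives the claim. ∎

Put $u_i=v_i/\|v_i\|$, or $u_i=w_i$ if $v_i=0$, and put $a_i=\lambda_i\|v_i\|/2$. Since $\sigma(t)=(t+|t|)/2$,

$$
f^*(x)=\langle b,x\rangle+F_\mu(x),\qquad F_\mu(x)=\int|\langle u,x\rangle|\,d\mu(u),\qquad \mu=\sum_i a_i[u_i].
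$$

Here $b=\mathbb E[yx]$, $\sum_i|a_i|\le1$ and $\operatorname{dist}(u_i,w_i)\le\rho$. For even $q$, let $T_q(\nu)=\int u^{\otimes q}d\nu$ be the moment tensor of a measure $\nu$.

## 3 Analysis of Fine-Tuning under Bounded List Size

We begin with list size one, where each teacher neuron is close to exactly one pre-trained neuron.

**Theorem 3.1 (One-step recovery).** *Under the assumptions in Section 2.1, fix $\gamma\in(0,1]$ and suppose $L_W((1+\gamma)\rho)=1$. Let any $r\ge\operatorname{rank}\Delta$ be given. From*

$$
N=d\cdot\big(k/(\rho\epsilon)\big)^{O(1/\gamma^2)}
$$

*samples, in time polynomial in $N$, one can compute $\hat\Delta$ of rank at most $r$ such that, with probability at least $2/3$,*

$$
\sum_i|\lambda_i|\,\|\hat\Delta_i-\Delta_i\|\le\epsilon .
$$

*In particular, the network with weights $W+\hat\Delta$ has error at most $\epsilon$.*

**Remark:** For separation $\delta\asymp k^{-1/4}\sqrt{\log k}$, Dayi and Chen handle random orthogonal rank-one shifts with $\rho=k^{-1/2}$. Theorem 3.1 handles every shift with $\rho=0.49\,\delta$.

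At larger radii, teacher neurons can collide and the shift is no longer identifiable. The function can still be learned.

**Theorem 3.2 (Polynomial time).** *Under the assumptions in Section 2.1, suppose that either*

- *(a) $L_W((1+\gamma)\rho)\le m$ for some $\gamma\in(0,1]$, or*
- *(b) $W$ is $\delta$-separated, $\operatorname{rank}\Delta\le r$ and $\rho\le K\delta$.*

*Then, with probability at least $2/3$, Algorithm 1 returns a two-layer ReLU network $\hat f$ with $\|\hat f-f^*\|\le\epsilon$. Its time and sample size are at most $(dk/(\rho\epsilon))^C$. The exponent $C$ depends only on $(m,\gamma)$ in case (a) and only on $(r,K)$ in case (b).*

**Remark:** The algorithm never uses $\lambda$, so the output layer may also change arbitrarily within the $\ell_1$ ball. It can be implemented with correlational queries of inverse-polynomial tolerance.

**Proof sketch.** Hermite statistics give the moments of $\chi\mu$, where the *window* $\chi$ approximates the indicator of a ball. If a window holds boundedly many atoms, constant-order moments determine its contents. The difficulty is that the ball of radius $\rho$ around $w_i$ can hold all $k$ teacher neurons.

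We show that the center of any crowded ball can be moved substantially closer to one of its neurons, using only a few rows of $W$. After boundedly many moves, the ball is no longer crowded. Enumeration therefore locates an unlearned neuron. We then estimate its neighborhood directly from the data, which keeps errors from compounding across rounds. The full proofs are in Appendices A and B.

## 4 Analysis of Fine-Tuning under Unbounded List Size

If many neurons lie near one line, a shift can collapse them onto it and then spread them in hidden directions. This gives lower bounds for every such $W$.

**Theorem 4.1 (Correlational queries).** *There are absolute constants $C,c>0$ such that the following holds for large $d$. Let $n\ge4$ be even, let $0<\eta\le\rho$, and suppose $L_W(\rho-\eta)\ge2n$. Suppose also that*

$$
\epsilon\le(\eta/n)^C,\qquad t:=\min\{\tau,\epsilon\}\ge d^{-n/16}.
$$

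*Any CSQ learner with tolerance $\tau$ that fine-tunes $W$ at radius $\rho$ to error $\epsilon$ makes at least $t^2e^{c\sqrt d}-1$ queries, even without label noise.*

*If $n\delta\le1$, the same bound holds with $\eta=\delta$ for some $\delta$-separated $W$ and shifts of rank at most two and radius $n\delta/2$.*

**Remark:** For CSQ learners, the exponent in Theorem 3.2 must therefore grow at least linearly in $m$ and in $K$.

For general algorithms we use *noisy $s$-sparse parity*. A sample is a uniform sign vector together with the product of its coordinates on an unknown set $S$ of size $s$, flipped independently with probability $1/4$. The task is to find $S$ with probability at least $1/2$. The best known algorithms take time $d^{\Omega(s)}$ for small $s$ (Valiant, 2015). The *sparse parity hypothesis* states that no polynomial-time algorithm exists, even with polynomial advice, for any $s\to\infty$ with $s\le\log_2d$.

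**Theorem 4.2 (All algorithms).** *There is an absolute constant $C$ such that the following holds. Let $n=2^{s+2}$, let $0<\eta\le\rho$, and suppose $L_W(\rho-\eta)\ge2n$. A learner that fine-tunes $W$ at radius $\rho$ to error $(\eta/(nd))^C$ yields an algorithm for noisy $s$-sparse parity on $d-3$ variables. The running time grows by a factor $\operatorname{poly}(d,k,1/\eta)$. The reduction is given $W$ and a line attaining the list size.*

Combining the upper and lower bounds answers Q1 and Q2. Call a family of problems *hard* if, for some inverse-polynomial error, it has no polynomial CSQ learner and, under the sparse parity hypothesis, no polynomial-time learner.

**Corollary 4.3.** *Let $k$ and $1/\rho$ be polynomially bounded in $d$.*

1. *Fix $\gamma\in(0,1)$ and any sequence of matrices $W$. Fine-tuning takes polynomial time if $L_W((1+\gamma)\rho)=O(1)$. It is hard if $L_W((1-\gamma)\rho)\to\infty$.*
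2. *Consider all $\delta$-separated matrices, with $\rho=c\delta$ for a constant $c$. Fine-tuning takes polynomial time if $c<1/\sqrt2$, and it is hard if $c\ge1/\sqrt2$. If $c<1/2$, Theorem 3.1 applies.*

The proofs are in Appendix C.

## 5 Algorithm and Discussions

In case (a) of Theorem 3.2, set $\kappa=\gamma\rho/2$. In case (b), set $\kappa=\delta/8$ and $m=\lfloor(8K+2)^{r+1}\rfloor$. In both cases, define

$$
M=m^2,\quad q=2M,\quad h=\frac{\kappa^2}{16m},\quad t_*=\Big\lfloor\frac{2\rho^2}{\kappa^2}\Big\rfloor,\quad D_t=\rho^2-\frac{t\kappa^2}{2}.
$$

The working precision $\tau$ is inverse-polynomial and is set in Appendix B.3. A *$(D,D')$-window at $z$* is a function $\chi$ with values in $[0,1]$ such that

- $\chi(u)\ge1-\tau$ when $\operatorname{dist}(z,u)^2\le D$;
- $\chi(u)\le\tau$ when $\operatorname{dist}(z,u)^2>D'$.

We use the polynomial windows of Lemma A.2. For every set of at most $1+t_*(m+1)$ rows of $W$, take an $h$-net of the unit sphere in their span. Let $\mathcal Z$ be the union of these nets. The algorithm has four ingredients:

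- The *wide windows* are the $(D_t+\kappa^2/8,\ D_t+3\kappa^2/8)$-windows at points of $\mathcal Z$, for $0\le t\le t_*$.
- The *narrow window* $\chi_p$ is the $(\kappa^2/4,\kappa^2/2)$-window at $p$.
- The *cutoff* is $\psi_p(u)=\min\{1,(2-\operatorname{dist}(p,u)/h)_+\}$.
- The procedure $\mathrm{Fit}$ of Lemma B.2 turns a moment tensor into a measure with at most $M$ atoms.

> **Algorithm 1: Propose and Absorb**
>
> **Initialize:** $\hat\mu\gets0$ and $\theta\gets$ the constant function $1$.
>
> **Repeat for $k$ rounds:**
>
> 1. *Propose.* For each wide window $\chi$, estimate $T_q(\chi\mu)$ to error $\tau$, subtract $T_q(\chi\hat\mu)$, and apply $\mathrm{Fit}$. Collect the locations of all returned atoms.
> 2. *Absorb.* For each collected point $p$ in turn, estimate $T_q(\chi_p\mu)$ to error $\tau$ and apply $\mathrm{Fit}$ to obtain $\hat\nu_p$. Set $\hat\mu\gets\hat\mu+\theta\psi_p\hat\nu_p$, and then $\theta\gets\theta(1-\psi_p)$.
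>
> **Return:** $\hat f(x)=\langle\hat b,x\rangle+F_{\hat\mu}(x)$, where $\hat b$ estimates $\mathbb E[yx]$ to error $\epsilon/2$.

The multiplier $\theta$ records how much of each teacher neuron remains unlearned. A wrong proposal does no harm, because the absorb step is accurate at every point $p$.

**Limitations.** We treat bias-free ReLU networks and do not analyze SGD on the squared loss. Dayi and Chen cover more activations and obtain smaller exponents in their setting. The exponent in Theorem 3.2 is very large, and its output can be wider than the teacher.

Our lower bounds choose the output weights adversarially. Some such choice is necessary, since positive weights are easy. Theorem 4.2 uses input-dependent unbiased noise, so without noise we prove hardness only for CSQ learners.

## 6 Conclusion

The worst-case cost of fine-tuning a two-layer ReLU network is governed by how many pre-trained neurons a shift can bring onto one line. For separated neurons, one gradient suffices below the unique-decoding radius $\delta/2$. Polynomial time suffices below the Johnson radius $\delta/\sqrt2$, and hardness begins at that radius.

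## References

- Boursier, E. and Flammarion, N. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667, 2026.
- Chen, S., Dou, Z., Goel, S., Klivans, A., and Meka, R. Learning narrow one-hidden-layer ReLU networks. COLT, 2023.
- Chen, S. and Narayanan, S. A faster and simpler algorithm for learning shallow networks. COLT, 2024.
- Dayi, A. K. and Chen, S. Gradient dynamics for low-rank fine-tuning beyond kernels. arXiv:2411.15385, 2024.
- Diakonikolas, I., Diakonikolas, J., Wang, P., and Zarifis, N. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
- Diakonikolas, I. and Kane, D. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. COLT, 2024.
- Diakonikolas, I., Kane, D., Kontonis, V., and Zarifis, N. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT, 2020.
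- Goel, S., Gollakota, A., Jin, Z., Karmalkar, S., and Klivans, A. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. ICML, 2020.
- Hu, E. et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
- Klivans, A. and Kothari, P. Embedding hard learning problems into Gaussian space. APPROX/RANDOM, 2014.
- *Learning ReLU networks with few negative output weights in polynomial time.* arXiv:2612.46329.
- Li, S., Zadik, I., and Zampetakis, M. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477, 2024.
- Li, Y. and Yuan, Y. Convergence analysis of two-layer neural networks with ReLU activation. NeurIPS, 2017.
- Moitra, A. and Valiant, G. Settling the polynomial learnability of mixtures of Gaussians. FOCS, 2010.
- Szörényi, B. Characterizing statistical query learning: Simplified notions and proofs. ALT, 2009.
- Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. JACM, 2015.
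- Zhang, Y., Liu, F., and Chen, Y. LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently. ICML, 2025.
- Zheng, Z. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
- Zhong, K., Song, Z., Jain, P., Bartlett, P., and Dhillon, I. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.
- Zhou, M., Ge, R., and Jin, C. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.

## Appendix A: Proofs for Local Moments and One-Step Recovery

### A.1 Estimation of Local Moments

Let $H_\ell$ be the orthonormal Hermite polynomials and put $H_\alpha(x)=\prod_jH_{\alpha_j}(x_j)$. For unit $u,v$ we use the standard identities

$$
H_\ell(\langle u,x\rangle)=\sum_{|\alpha|=\ell}\sqrt{\ell!/\alpha!}\;u^\alpha H_\alpha(x),\qquad \mathbb E\big[H_\ell(\langle u,x\rangle)H_\ell(\langle v,x\rangle)\big]=\langle u,v\rangle^\ell.
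$$

Write $|t|=\sum_{\ell\text{ even}}c_\ell H_\ell(t)$, so that $\sum_\ell c_\ell^2=1$. For even $\ell\ge2$, integrating by parts twice gives

$$
c_\ell^2=\frac{2}{\pi\ell(\ell-1)}\binom{\ell-2}{\ell/2-1}2^{-(\ell-2)}\ge\frac{2}{\pi\ell(\ell-1)^2}\ge\ell^{-4}.\tag{1}
$$

**Lemma A.1.** *Fix $q\ge1$. Let $z$ be a unit vector. Let $P$ be a polynomial with the parity of $q$, degree at most $J$, and coefficient $\ell_1$ norm at most $S$. Then $\int P(\langle z,u\rangle)u^{\otimes q}d\mu$ can be estimated to error $\tau$, with probability $1-\zeta$, from $d^q\operatorname{poly}(J,S,1/\tau,1/\zeta)$ samples and in time polynomial in this number. The vector $b$ can be estimated likewise.*

*Proof.* First let $\phi_1,\dots,\phi_D$ be any orthonormal functions. Our assumptions give $\|y\|_4\le1+2\cdot3^{1/4}<4$. Let $\bar y$ be $y$ clipped to $[-R,R]$, with $R=32/\tau$. Then $|y-\bar y|\le y^2/R$, so $\|y-\bar y\|\le\tau/2$.

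By Bessel's inequality, clipping changes the vector $(\mathbb E[y\phi_i])_i$ by at most $\tau/2$. The empirical mean of $(\bar y\phi_i)_i$ over $N$ samples has total variance at most $DR^2/N$. Hence $N=O(D/(\zeta\tau^4))$ samples give error $\tau$ with probability $1-\zeta$. Taking $\phi_i=x_i$ handles $b$.

Now choose coordinates with $z=e_1$. Consider a monomial $s^j$ of $P$, and put $\ell=j+q$, which is even and positive. Each entry of $\int\langle z,u\rangle^ju^{\otimes q}d\mu$ is a moment $\int u^\alpha d\mu$ with $|\alpha|=\ell$. At most $d^q$ multi-indices occur, each at most $q!$ times. Moreover,

$$
\mathbb E[yH_\alpha(x)]=c_\ell\sqrt{\ell!/\alpha!}\int u^\alpha d\mu .
$$

By (1), converting these coefficients into the tensor multiplies the error by at most $\sqrt{q!}\,\ell^2$. Estimate the tensor of each monomial to error $\tau/S$, and take a union bound. ∎

### A.2 Polynomial Windows

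**Lemma A.2.** *Let $0\le D<D'$, $\tau\in(0,1/2)$ and $\Gamma=D'/(D'-D)$. There is an explicit even polynomial $P$ such that $\chi(u)=P(\langle z,u\rangle)$ is a $(D,D')$-window at $z$. The degree of $P$ and the Lipschitz constant of $\chi$ are $O(\Gamma^2\log(1/\tau)/D')$. The coefficient $\ell_1$ norm of $P$ is $\tau^{-O(\Gamma^2)}$.*

*Proof.* If $D'\ge1$, take $P=1$. Otherwise put $j=\max\{1,\lfloor1/(2D')\rfloor\}$. Then $1/(4D')\le j\le1/D'$ and $(j-1)D'\le1/2$. With $t_+=(1-D)^j$ and $t_-=(1-D')^j$,

$$
t_+-t_-\ge j(D'-D)(1-D')^{j-1}\ge\frac1{8\Gamma}.
$$

Let $p=\lceil128\Gamma^2\log(1/\tau)\rceil$ and define

$$
Q(t)=\Pr\big[\operatorname{Bin}(p,t)\ge p(t_++t_-)/2\big],\qquad P(s)=Q(s^{2j}).
$$

Hoeffding's inequality gives $Q\ge1-\tau$ on $[t_+,1]$ and $Q\le\tau$ on $[0,t_-]$. The polynomial $Q$ has degree at most $p$ and satisfies $|Q'|\le p$ on $[0,1]$. Its coefficient norm is at most $\sum_i\binom pi2^{p-i}=3^p$. Finally, $\chi(u)=Q\big((1-\operatorname{dist}(z,u)^2)^j\big)$ is $2jp$-Lipschitz. ∎

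### A.3 Proof of Theorem 3.1

Any two lines are within distance $1/\sqrt2$ of a common bisector. List size one therefore implies $\rho^2<1/2$. Since $\operatorname{dist}(u_j,w_j)\le\rho$, it also implies $\operatorname{dist}(u_j,w_i)>(1+\gamma)\rho$ for all $i\neq j$.

Set $\tau=\epsilon/(12k)$. Take $P$ from Lemma A.2 with $D=\rho^2$ and $D'=(1+\gamma)^2\rho^2$, so that $\Gamma\le2/\gamma$. With $J=\lceil\log_2(2/\tau)\rceil$, define

$$
R(t)=\sum_{j<J}\binom{2j}{j}4^{-j}t^j,\qquad G(s)=s\,R(1-s^2)\,P(s).
$$

The polynomial $R$ is a truncation of the series for $(1-t)^{-1/2}$. Thus $|s|R(1-s^2)$ lies in $[0,1]$ for $|s|\le1$, and it is at least $1-\tau$ when $s^2\ge1/2$. Also $\langle w_i,v_i\rangle\ge1-\rho>0$. Hence $|G(\langle w_i,u_i\rangle)-1|\le2\tau$, while $|G(\langle w_i,u_j\rangle)|\le\tau$ for $j\ne i$. Since $a_iu_i=\lambda_iv_i/2$,

$$
g_i:=\int G(\langle w_i,u\rangle)\,u\,d\mu(u)\qquad\text{satisfies}\qquad\|g_i-\lambda_iv_i/2\|\le2\tau .
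$$

Lemma A.1 with $q=1$ gives estimates $\hat g_i$ with $\|\hat g_i-g_i\|\le\tau$ for all $i$, within the stated sample size. Let $\Lambda=\operatorname{diag}(\lambda)$, and let $Y$ have rows $2\hat g_i-\lambda_iw_i$. Then $\|Y-\Lambda\Delta\|\le6\tau\sqrt k$.

Since $\Lambda\Delta$ has rank at most $r$, the best rank-$r$ approximation $Y_r$ of $Y$ satisfies $\|Y_r-\Lambda\Delta\|\le12\tau\sqrt k$. Put $\hat\Delta=\Lambda^\dagger Y_r$. Cauchy–Schwarz gives $\sum_i|\lambda_i|\|\hat\Delta_i-\Delta_i\|\le12k\tau=\epsilon$. The prediction bound follows because $\sigma$ is 1-Lipschitz. ∎

**Remark:** Write $G(s)=\sum_\ell G_\ell s^{\ell-1}$. The vectors $g_i$ are the rows of the gradient, at the pre-trained weights, of the objective

$$
\sum_i\mathbb E[y\,\Psi(w_i,x)],\qquad\Psi(w,x)=\sum_\ell\frac{G_\ell}{\ell c_\ell}\|w\|^\ell H_\ell\big(\langle w,x\rangle/\|w\|\big).
$$

## Appendix B: Proofs for Bounded List Size

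We measure errors in the bounded-Lipschitz norm

$$
\|\nu\|_*=\sup\Big\{\int g\,d\nu:\ |g|\le1,\ \operatorname{Lip}(g)\le1\Big\}\le\|\nu\|_{\rm TV}.
$$

For $|g|\le1$ and even $q\ge2$,

$$
\|g\nu\|_*\le(1+\operatorname{Lip}g)\|\nu\|_*,\qquad\|F_\nu\|\le\sqrt2\,\|\nu\|_*,\qquad\|T_q(\nu)\|\le\sqrt2\,q\,\|\nu\|_* .\tag{2}
$$

The first bound is the product rule. For the others, note that $\min_\pm\|u\pm v\|\le\sqrt2\operatorname{dist}(u,v)$. The unit-norm maps $u\mapsto|\langle u,\cdot\rangle|$ and $u\mapsto u^{\otimes q}$ are therefore Lipschitz with constants $\sqrt2$ and $\sqrt2q$. Pairing each map with an arbitrary unit vector gives the bounds.

### B.1 Geometry of Crowded Balls

**Lemma B.1.** *In either case of Theorem 3.2, let $m,\kappa$ be as in Section 5. Let $z$ be a unit vector and $J$ a set of $m+1$ indices. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}(z,\{w_j\}_{j\in J})\cap z^\perp$. Then $\|\Pi u_j\|\ge\kappa$ for some $j\in J$.*

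*In particular, at most $m$ indices satisfy $\operatorname{dist}(u_j,z)<\kappa$.*

*Proof.* Suppose not. Since $\|v_j\|\le2$, every $j\in J$ has $\|\Pi v_j\|\le2\kappa$. Therefore

$$
\operatorname{dist}(w_j,z)=\|\Pi w_j\|\le\|\Pi v_j\|+\|\Delta_j\|\le2\kappa+\rho .\tag{3}
$$

In case (a), the right side is $(1+\gamma)\rho$, which contradicts the bound on the list size.

In case (b), choose signs $s_j$ with $s_j\langle w_j,z\rangle\ge0$, and put

$$
p_j=s_j(w_j-\Pi v_j)=|\langle w_j,z\rangle|\,z-s_j\Pi\Delta_j .
$$

These points and $z$ lie in a subspace of dimension at most $r+1$. The points are pairwise at least $\delta/2$ apart, because $\|\Pi v_j\|\le\delta/4$. By (3) and $1-|t|\le\sqrt{1-t^2}$, they lie within $2\rho+\delta/4$ of $z$. Comparing volumes with balls of radius $\delta/4$ gives $m+1\le(8K+2)^{r+1}$, a contradiction.

The last claim follows from $\|\Pi u_j\|\le\operatorname{dist}(u_j,z)$. ∎

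### B.2 Fitting a Bounded Number of Atoms

**Lemma B.2.** *Let $q=2M$ and $\beta=q^{-q^2}$. There are a constant $C_1=C_1(M)\ge1$ and a procedure $\mathrm{Fit}$ with the following properties. Given a tensor $\hat T$ and a precision $\tau<1/2$, it runs in time $(d/\tau)^{O_M(1)}$ and returns a measure $\hat\nu$ with at most $M$ atoms.*

*Suppose $\nu$ has at most $M$ atoms, $\|\nu\|_{\rm TV}\le1$, and $\|\hat T-T_q(\nu)\|\le e$ for some $e\ge\tau$. Then $\|\hat\nu-\nu\|_*\le C_1e^\beta$.*

*Proof.* Constants in this proof depend only on $M$. Flatten $\hat T$ into a $d\times d^{q-1}$ matrix. Let $E$ be its top left singular subspace of dimension $\min\{M,d\}$, with projector $P$.

Enumerate the measures with at most $M$ atoms on a $\tau$-net of the unit sphere of $E$, weights in $\tau\mathbb Z$, and total variation at most one. Return the one whose moment tensor is closest to $\hat T$.

**Part I: The moments match.** The flattening of $T=T_q(\nu)$ has rank at most $M$. Thus $\|(I-P)\hat T\|\le e$ and $\|(I-P)T\|\le2e$. By symmetry of $T$ and telescoping over its modes, $\|T-P^{\otimes q}T\|\le2qe$.

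The tensor $P^{\otimes q}T$ is the moment tensor of a measure on $E$ with at most $M$ atoms and total variation at most one. Round its atoms to the net and its weights toward zero. This changes the tensor by $O(\tau)$. Consequently $\omega=\hat\nu-\nu$ has at most $q$ atoms, with $\|\omega\|_{\rm TV}\le2$ and $\|T_q(\omega)\|=O(e)$.

**Part II: The measures match.** We may assume $e<1$. Define $\eta_0=e^\beta$ and $\eta_{i+1}=\eta_i^q$, so that $\eta_{q^2}=e$. The atoms of $\omega$ form fewer than $q^2$ pairs. Hence some interval $(\eta_{i+1},\eta_i]$ with $i<q^2$ contains no pairwise distance. Put $\eta=\eta_i$, so that $\eta^q\ge e$ and $\eta\le e^\beta$.

Choose a maximal set of atoms $p_j$ at pairwise distances greater than $\eta$. Every other atom is within $\eta$, and hence within $\eta^q$, of a chosen atom. Move its mass there. This gives $\omega'=\sum_jb_j[p_j]$ with $\|\omega-\omega'\|_*\le2\eta^q$. By (2), $\|T_q(\omega')\|=O(\eta^q)$.

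Fix $j$. For each $l\ne j$, choose a unit vector $g_l\perp p_l$ with $\langle g_l,p_j\rangle=\operatorname{dist}(p_l,p_j)$. Take the tensor product of these vectors, padded to order $q$ with copies of $p_j$. This tensor has norm one and annihilates $p_l^{\otimes q}$ for $l\ne j$. Pairing it with $T_q(\omega')$ gives $|b_j|\eta^{q-1}=O(\eta^q)$. Hence $\|\omega\|_*=O(\eta)=O(e^\beta)$. ∎

### B.3 Proof of Theorem 3.2

Constants now depend only on $(m,\gamma)$ or on $(r,K)$. In both cases, $\rho/\kappa$ and $t_*$ are bounded by constants.

**Parameters.** Let $n=\max\{n_0,dk/(\kappa\epsilon)\}$, with a constant $n_0\ge2$ chosen below. The total number of proposals is at most $N_p=kM(t_*+1)|\mathcal Z|\le n^{O(1)}$, independently of $\tau$. Choose a constant $A\ge3$ such that

$$
B:=n^A\ge\max\{1+N_p/h,\ 3C_1,\ 6q\}.
$$

Define

$$
\epsilon_0=\frac{\epsilon}{8kB},\qquad\epsilon_{t+1}=B^{-3}\big(\epsilon_t/B^3\big)^{1/\beta},\qquad\tau=\epsilon_{t_*+2}.
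$$

Then $\tau\ge n^{-O(1)}$, with an exponent independent of $n_0$. Every window has $\Gamma=O(1)$, so its Lipschitz constant is $O(n^2\log n)$. Choose $n_0$ so that $1+\operatorname{Lip}\chi\le B$ for all windows. The same bound holds for any product of at most $N_p$ factors of the form $\psi_p$ or $1-\psi_p$.

Use fresh samples for each estimate. By Lemmas A.1 and A.2, all estimates are accurate with probability at least $2/3$. Together with Lemma B.2, these lemmas bound the total cost by $n^{O(1)}$. From now on, assume that all estimates are accurate.

**Part I: Absorption is always accurate.** We claim that throughout the algorithm,

$$
\|\mu-\hat\mu-\theta\mu\|_*\le\epsilon_{t_*+1}.\tag{4}
$$

For a proposal $p$, let $\nu_p$ be the restriction of $\chi_p\mu$ to $\{u:\operatorname{dist}(p,u)^2\le\kappa^2/2\}$. By Lemma B.1, it has at most $m$ atoms. Also $\|\chi_p\mu-\nu_p\|_{\rm TV}\le\tau$. Lemma B.2 gives $\|\hat\nu_p-\nu_p\|_*\le C_1(2\tau)^\beta$.

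Since $2h\le\kappa/2$, we have $\chi_p\ge1-\tau$ on the support of $\psi_p$. Thus $\|\theta\psi_p(\nu_p-\mu)\|_{\rm TV}\le\tau$.

An update changes $\mu-\hat\mu-\theta\mu$ by $\theta\psi_p(\mu-\hat\nu_p)$. By (2), the norm of this change is at most $BC_1(2\tau)^\beta+\tau\le B^2\tau^\beta$. There are at most $B$ updates, and $B^3\tau^\beta\le\epsilon_{t_*+1}$. This proves (4).

**Part II: Some ball is not crowded.** Consider the start of a round. Call an index $j$ *live* if $\theta(u_j)>0$. Join two live indices when their atoms are within distance $h$, and call the connected components *clusters*.

A connected set of $m+1$ indices would lie within distance $mh<\kappa$ of one of its atoms, contradicting Lemma B.1. Each cluster therefore has at most $m$ indices and diameter at most $(m-1)h$.

For a cluster $I$, put $\omega_I=\sum_{j\in I}\theta(u_j)a_j[u_j]$, and call $\|\omega_I\|_*$ its *strength*. Then $\theta\mu=\sum_I\omega_I$. Suppose that some cluster has strength at least $\epsilon_0$. We construct pairs $(z_t,I_t)$ such that

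1. $z_t$ is a unit vector in the span of at most $1+t(m+1)$ rows of $W$;
2. $I_t$ has strength at least $\epsilon_t$;
3. some $j\in I_t$ has $\operatorname{dist}(z_t,u_j)^2\le D_t$.

For $t=0$, take the given cluster and let $z_0=w_j$ for any of its indices $j$.

At step $t$, call a cluster *relevant* if its strength is at least $\epsilon_{t+1}$ and it contains an index $j$ with $\operatorname{dist}(z_t,u_j)^2\le D_t+\kappa^2/2$. The cluster $I_t$ is relevant. Stop if at most $m$ clusters are relevant.

Otherwise, form $J$ by taking one such index from each of $m+1$ relevant clusters. Lemma B.1 at $z_t$ gives $j\in J$ with $\|\Pi u_j\|\ge\kappa$. Let $I_{t+1}$ be the cluster of $j$. Let $z_{t+1}$ be the normalized projection of $u_j$ onto $\operatorname{span}(z_t,\{w_i\}_{i\in J})$. Then

$$
\operatorname{dist}(z_{t+1},u_j)^2=\operatorname{dist}(z_t,u_j)^2-\|\Pi u_j\|^2\le D_t-\kappa^2/2=D_{t+1},
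$$

so the three properties persist. Since $D_{t_*+1}<0$, the construction stops at some $t\le t_*$.

**Part III: A live neuron is located.** Fix this final $t$, and take $z\in\mathcal Z$ within distance $h$ of $z_t$. Let $\chi$ be the wide window at $z$ with index $t$. Squared distance is 2-Lipschitz in each argument, which gives two facts:

- Every atom of $I_t$ has squared distance at most $D_t+2mh=D_t+\kappa^2/8$ from $z$. There, $\chi\ge1-\tau$.
- An atom at squared distance above $D_t+\kappa^2/2$ from $z_t$ has squared distance above $D_t+3\kappa^2/8$ from $z$. There, $\chi\le\tau$.

Let $\nu=\chi\sum_{I\text{ relevant}}\omega_I$. It has at most $m^2=M$ atoms and total variation at most one. Every other cluster either has strength below $\epsilon_{t+1}$ or lies entirely where $\chi\le\tau$. By (2) and (4),

$$
\|\chi(\mu-\hat\mu)-\nu\|_*\le B\epsilon_{t+1}+kB\epsilon_{t+1}+\tau\le3B^2\epsilon_{t+1}.
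$$

The tensor passed to $\mathrm{Fit}$ is thus within $3\sqrt2qB^2\epsilon_{t+1}+\tau\le B^3\epsilon_{t+1}$ of $T_q(\nu)$. By Lemma B.2, its output satisfies

$$
\|\hat\nu-\nu\|_*\le C_1\epsilon_t/B^3\le\epsilon_t/B^2 .
$$

Suppose that no atom of $\hat\nu$ is within distance $h$ of an atom of $I_t$. Put $\phi(u)=(1-\min_{j\in I_t}\operatorname{dist}(u,u_j)/h)_+$. Then $\phi\hat\nu=0$. Different clusters are more than $h$ apart, so $\phi\nu=\chi\omega_{I_t}$. Hence

$$
\epsilon_t-\tau\le\|\chi\omega_{I_t}\|_*=\|\phi(\nu-\hat\nu)\|_*\le\epsilon_t/B .
$$

This is impossible, since $\tau\le\epsilon_t/4$ and $B\ge2$. Some proposal $p$ is therefore within distance $h$ of a live atom $u_j$. As $\psi_p(u_j)=1$, that index is no longer live after the round.

**Part IV: Termination.** If every round starts with a cluster of strength at least $\epsilon_0$, then no index is live after $k$ rounds. In that case, $\theta\mu=0$.

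Otherwise, some round starts with $\|\theta\mu\|_*\le k\epsilon_0$. Later updates multiply $\theta$ by at most $N_p$ factors $1-\psi_p$. By (2), the final value of $\|\theta\mu\|_*$ is at most $Bk\epsilon_0=\epsilon/8$.

In both cases, (4) gives $\|\mu-\hat\mu\|_*\le\epsilon/4$. By (2),

$$
\|\hat f-f^*\|\le\epsilon/2+\sqrt2\,\epsilon/4\le\epsilon .
$$

Linear functions and absolute values are combinations of two ReLUs, so $\hat f$ is a two-layer ReLU network. ∎

## Appendix C: Proofs for the Lower Bounds

### C.1 Collapsing a Crowded Ball

Suppose $L_W(\rho-\eta)\ge2n$. After choosing the sign of the center $z$ and relabeling, the rows $w_1,\dots,w_n$ satisfy

$$
\alpha_i:=\langle w_i,z\rangle\ge\sqrt{1-(1-\eta)^2}\ge\eta,\qquad\|w_i-\alpha_iz\|\le\rho-\eta .\tag{5}
$$

Take signs $s_i$ and unit vectors $\xi_i\perp z$ such that

$$
\sum_is_i=0,\qquad\sum_is_i\xi_i=0,\qquad\|\xi_i-\xi_j\|\ge1/n\quad(i\ne j).\tag{6}
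$$

For $i\le n$, set $v_i=\alpha_i(z+\eta\xi_i)$ and $\lambda_i=\eta s_i/(4n\alpha_i)$. Give all other neurons zero shift and zero output weight. By (5), this teacher is admissible. The known weights $\lambda$ do not depend on the vectors $\xi_i$. By (6), the linear part cancels, and

$$
f^*(x)=\frac{\eta}{8n}\sum_{i=1}^ns_i\,|\langle z+\eta\xi_i,x\rangle| .\tag{7}
$$

**Lemma C.1.** *For $n\ge4$, the function (7) satisfies $\|f^*\|_4\le1/4$ and $\|f^*\|\ge\nu_0:=(\eta/n)^{C_0}$, where $C_0$ is an absolute constant.*

*Proof.* The triangle inequality gives $\|f^*\|_4\le\sqrt2\cdot3^{1/4}/8\le1/4$. For $i\ne j$,

$$
0\le\langle u_i,u_j\rangle=1-\frac{\eta^2\|\xi_i-\xi_j\|^2}{2(1+\eta^2)}\le1-\frac{\eta^2}{4n^2}.
$$

Let $\ell$ be the least even integer above $4n^2\eta^{-2}\log(2n)$. Then $\langle u_i,u_j\rangle^\ell\le1/(2n)$. Keeping only Hermite degree $\ell$ gives $\|f^*\|^2\ge c_\ell^2(\eta/(8n))^2\,n/2$. Now apply (1). ∎

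### C.2 Proof of Theorem 4.1

Let $p=\lfloor(d-1)/2\rfloor$, and identify $\mathbb R^p\oplus\mathbb R^p$ with a subspace of $z^\perp$. For a unit vector $g\in\mathbb R^p$, put

$$
\varphi_i=2\pi i/n,\qquad s_i=(-1)^i,\qquad\xi_i=(g\cos\varphi_i,\ g\sin\varphi_i).
$$

These choices satisfy (6). Call the resulting teacher $f_g$. Define

$$
\pi_l=n^{-2}\sum_{i,j}(-1)^{i+j}\cos^l(\varphi_i-\varphi_j).
$$

Then $|\pi_l|\le1$. Moreover, $\pi_l=0$ for $l<n/2$, because $\cos^l$ has no frequency above $l$. The Hermite expansion gives

$$
\langle f_g,f_{g'}\rangle=\frac{\eta^2(1+\eta^2)}{64}\sum_\ell c_\ell^2\sum_{l\le\ell}\binom\ell l\frac{\eta^{2l}}{(1+\eta^2)^\ell}\langle g,g'\rangle^l\,\pi_l .
$$

Consequently $|\langle f_g,f_{g'}\rangle|\le|\langle g,g'\rangle|^{n/2}$.

By concentration on the sphere and a union bound, there is a set $\mathcal G$ of $e^{\Omega(\sqrt d)}$ unit vectors with pairwise $|\langle g,g'\rangle|\le d^{-1/4}/2$. The corresponding teachers have pairwise correlations at most $t^2/2$ in absolute value.

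We finish with the counting argument of Szörényi (2009). Suppose $\|\phi\|\le1$ and $|\langle\phi,f_g\rangle|>t$ for $J$ members of $\mathcal G$. Pairing $\phi$ with their signed sum gives $t^2J^2\le J+J^2t^2/2$. Hence $J\le2/t^2$.

Choose $C$ so that $\epsilon\le\nu_0/2$. A successful output $\hat f$ then satisfies $|\langle\hat f/\|\hat f\|,f_g\rangle|\ge\sqrt3\,\nu_0/2>t$. Let the oracle answer zero whenever that answer is valid. For each random seed, a learner making $Q$ queries then succeeds on at most $2(Q+1)/t^2$ teachers. Success probability $2/3$ requires $Q+1\ge t^2|\mathcal G|/3$.

For the rank-two claim, let $b_1,\dots,b_n$ be a centered regular polygon of side $\delta$ in a fixed plane of $z^\perp$, with $b_i$ at angle $\varphi_i$. Its radius is at most $n\delta/4\le1/4$. Take the unit vectors $w_i=\alpha z+b_i$ with $\alpha>0$. They are $\delta$-separated and satisfy (5) with $\eta=\delta$ and $\rho=n\delta/2$. The shift $\Delta_i=\alpha\eta\xi_i-b_i$ is linear in $(\cos\varphi_i,\sin\varphi_i)$, so it has rank at most two. The argument above applies unchanged. ∎

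### C.3 Proof of Theorem 4.2

Use orthonormal coordinates $x_0=\langle z,x\rangle,x_1,\dots,x_{d-1}$, and index the parity variables by $3,\dots,d-1$. Put $S'=S\cup\{1,2\}$, $s'=s+2$ and $\eta'=\eta/\sqrt{s'}$. Index the $n$ neurons by $\varepsilon\in\{\pm1\}^{s'}$, matching the coordinates of $\varepsilon$ with $S'$ in increasing order. Set

$$
\xi_\varepsilon=\frac1{\sqrt{s'}}\sum_{j\in S'}\varepsilon_je_j,\qquad s_\varepsilon=\prod_j\varepsilon_j .
$$

These choices satisfy (6), and $\lambda$ does not depend on $S$. Insert $|a|=\frac2\pi\int_0^\infty(1-\cos ta)\,t^{-2}dt$ into (7), and sum over $\varepsilon$. This gives

$$
f^*(x)=-\frac{\eta\eta'}{4\pi}\int_0^\infty\cos\Big(\frac{tx_0}{\eta'}+\frac{\pi s'}2\Big)\prod_{j\in S'}\sin(tx_j)\,\frac{dt}{t^2}.\tag{8}
$$

**Part I: Simulating samples.** Let $(\omega,o)$ be a parity sample, so that $\mathbb E[o\mid\omega]=\frac12\prod_{j\in S}\omega_j$. Draw $t>0$ with density $p(t)=\frac12\min\{1,t^{-2}\}$, and draw independent standard Gaussians $g_j$.

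Set $x_j=g_j$ for $j\le2$. For $j\ge3$, set $x_j=g_j$ with probability $(1+\omega_j\sin(tg_j))/2$, and set $x_j=-g_j$ otherwise.

Given $(\omega,t)$, the density of each $x_j$ with $j\ge3$, relative to the standard Gaussian, is $1+\omega_j\sin(tx_j)$. Averaging over $\omega$ shows that $x$ is standard Gaussian and independent of $t$. By Bayes' rule, the bits $\omega_j$ are independent given $(x,t)$, with means $\sin(tx_j)$. Define

$$
y=-\frac{\eta\eta'}{2\pi}\;o\,\cos\Big(\frac{tx_0}{\eta'}+\frac{\pi s'}2\Big)\frac{\sin(tx_1)\sin(tx_2)}{t^2p(t)} .
$$

By (8), $\mathbb E[y\mid x]=f^*(x)$. Moreover, $|y|\le\max\{1,|x_1x_2|\}/\pi$. Hence $\|y-f^*\|_4\le10^{1/4}/\pi+1/4<1$, and Assumption 2.3 holds exactly.

**Part II: Recovering $S$.** Run the learner with $\epsilon\le\nu_0^3/(100d)$, which holds for a large enough constant $C$. By Lemma C.1 and the Paley–Zygmund inequality, $\Pr[|f^*|\ge\nu_0/2]\ge\nu_0^4$. Draw $N=\lceil5\nu_0^{-4}\rceil$ fresh Gaussian points. With probability at least $1-e^{-5}$, one of them has $|f^*|\ge\nu_0/2$.

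Consider these points together with their reflections in each coordinate $j\ge3$. If the learner succeeds, Markov's inequality gives $|\hat f-f^*|\le\nu_0/8$ at all of them, except with probability $64Nd\epsilon^2/\nu_0^2\le0.04$.

Choose the drawn point that maximizes $|\hat f|$. At this point, $|f^*|\ge\nu_0/4$. By (8), reflecting coordinate $j\ge3$ negates $f^*$ if $j\in S$, and leaves it unchanged otherwise. The reflections that change the sign of $\hat f$ therefore identify $S$. The total success probability exceeds $1/2$. ∎

### C.4 Proof of Corollary 4.3

The upper bound in part 1 is Theorem 3.2(a). For the lower bound, take $\eta=\gamma\rho$. Let $n=2^{s+2}\to\infty$ slowly enough that $n\le d$ and $2n\le L_W((1-\gamma)\rho)$. The errors in Theorems 4.1 and 4.2 are then inverse-polynomial, whereas $d^{-n/16}$ is eventually smaller than every inverse polynomial. Both forms of hardness follow.

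For part 2 with $c<1/\sqrt2$, choose $\gamma$ with $(1+\gamma)c<1/\sqrt2$. Lemma 2.4 bounds the list size by a constant. If $c<1/2$, a smaller $\gamma$ makes the list size one.

It remains to prove hardness at $\rho=\delta/\sqrt2$, which implies hardness at larger radii. Take $k=d-1$ orthonormal vectors $e_i\perp z$, with mean $\bar e$. Put

$$
w_i=\alpha z+\rho\,(e_i-\bar e),\qquad\alpha=\sqrt{1-\rho^2(1-1/k)} .
$$

These are unit vectors with $\langle w_i,w_j\rangle=1-\delta^2/2\ge0$ for $i\ne j$, so they are $\delta$-separated. Each has distance $\rho\sqrt{1-1/k}\le\rho-\rho/(2k)$ from $\mathbb Rz$. Thus $L_W(\rho-\eta)=k$ for the inverse-polynomial slack $\eta=\rho/(2k)$. Theorems 4.1 and 4.2 now apply as in part 1. ∎
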